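# The Rank of a Tensor Network-Constrained Kernel Machine Selects Its Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines whose weights form a Canonical Polyadic Decomposition (CPD) or a Tensor Train (TT) with independent normal cores converge to a Gaussian Process (GP) as their ranks grow. We ask which inputs such a prior regards as close when the rank is finite and the input dimension $D$ is large. We measure distance by the probability that two outputs differ in sign, which for the GP gives a Euclidean distance. We prove that a rank-$R$ CPD gives an $\ell_p$ distance instead. The exponent $p$ is an explicit function of $(\log R)/D$, rising from $1$ at subexponential rank to $2$ at $R\approx1.328^D$. A rank-$R$ TT gives a sum of Euclidean distances over blocks of order $R$ consecutive coordinates. The bounds hold for all dimensions, ranks, basis functions and inputs. They match up to constants, except near the two transition points of the CPD, where they differ by at most a factor of order $\log D$.

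## 1 Introduction

*Tensor Networks* (TNs) make it possible to train kernel machines with exponentially many product features, by storing the weights as $D$ small cores. Wesel and Batselier [19] showed that with i.i.d. priors on these cores, CPD and TT-constrained machines converge to a *Gaussian Process* when the ranks grow and $D$ stays fixed. The machines have the covariance of that GP at every rank.

For a GP, the covariance also determines how much a label observed at one input says about the label at another. This is the basis on which kernels and lengthscales are chosen. TNs, however, are used when $D$ is large and the rank is modest. The prior is then far from Gaussian, and its covariance may be carried by rare draws.

In this paper we ask which distance between inputs a finite-rank prior actually uses, and we answer for both formats. The CPD passes through all the $\ell_p$ norms between $\ell_1$ and $\ell_2$, while the TT passes through block norms. It follows that two outputs can have correlation tending to one while their signs become independent. Recovering the metric of the GP takes rank of order $D$ for the TT and rank about $1.328^D$ for the CPD.

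Section 2 introduces the models and the metric. Section 3 states the main results and Section 4 works out two examples. Related work and conclusions follow in Sections 5 and 6. Notation and proofs are in Appendices A and B.

## 2 Background

### 2.1 Tensor Network-Constrained Kernel Machines

Let $D\ge2$, and consider a product kernel with factors $k^{(d)}(s,t)=\boldsymbol\varphi^{(d)}(s)^{\mathrm T}\boldsymbol\Lambda^{(d)}\boldsymbol\varphi^{(d)}(t)$. We use the priors of [19] with normally distributed cores, as in the experiments of that paper.

**Definition 2.1 (CPD and TT priors [19]).** The CPD-constrained machine is
$$f_{\rm CPD}(\boldsymbol x)=\sum_{r=1}^R\prod_{d=1}^D\boldsymbol\varphi^{(d)}(x_d)^{\mathrm T}\boldsymbol w^{(d)}_r,\qquad \boldsymbol w^{(d)}_r\sim\mathcal N(0,R^{-1/D}\boldsymbol\Lambda^{(d)}).$$
The TT-constrained machine with ranks $R_0=1,R_1,\dots,R_{D-1},R_D=1$ is
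$$f_{\rm TT}(\boldsymbol x)=\sum_{r_0,\dots,r_D}\prod_{d=1}^D\boldsymbol\varphi^{(d)}(x_d)^{\mathrm T}\boldsymbol w^{(d)}_{r_{d-1},r_d},\qquad \boldsymbol w^{(d)}_{r_{d-1},r_d}\sim\mathcal N\big(0,(R_{d-1}R_d)^{-1/2}\boldsymbol\Lambda^{(d)}\big).$$
All the vectors $\boldsymbol w$ are independent.

### 2.2 The Sign Metric

Fix inputs $\boldsymbol x,\boldsymbol x'$ at which the prior variance is positive, and define angles $\theta_d$ by
$$\cos\theta_d=\frac{k^{(d)}(x_d,x_d')}{\sqrt{k^{(d)}(x_d,x_d)\,k^{(d)}(x_d',x_d')}}.$$
Negating $\boldsymbol\varphi^{(d)}(x_d')$ negates both $\cos\theta_d$ and $f(\boldsymbol x')$, so it is enough to treat $\boldsymbol\theta\in[0,\pi/2]^D$. For the Gaussian kernel with lengthscale $\ell$, we have $\theta_d\asymp\min\{1,|x_d-x_d'|/\ell\}$.

**Definition 2.2 (Sign metric).** The sign metric and the sign correlation of a prior $f$ are
$$\Delta=\mathbb P\big(f(\boldsymbol x)f(\boldsymbol x')<0\big),\qquad \kappa=\mathbb E\big[\operatorname{sign}f(\boldsymbol x)\operatorname{sign}f(\boldsymbol x')\big]=1-2\Delta.$$

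For the priors considered here, both depend on the inputs and basis functions only through $\boldsymbol\theta$. Neither changes when the cores are rescaled. A Bayesian classifier that observes the label $\operatorname{sign}f(\boldsymbol x)$ assigns posterior probability $\Delta$ to the opposite label at $\boldsymbol x'$.

By Sheppard's formula, two standard normal variables with correlation $\cos\vartheta$ differ in sign with probability $\vartheta/\pi$. Since $1-\|\boldsymbol\theta\|_2^2/2\le\prod_d\cos\theta_d\le e^{-\|\boldsymbol\theta\|_2^2/2}$, the GP satisfies
$$\Delta_{\rm GP}(\boldsymbol\theta)=\frac1\pi\arccos\prod_d\cos\theta_d\asymp\min\{1,\|\boldsymbol\theta\|_2\},\qquad\kappa_{\rm GP}(\boldsymbol\theta)\le e^{-c\|\boldsymbol\theta\|_2}.\tag{1}$$
Here and below, $c$, $C$ and the constants in $\asymp$ are absolute.

## 3 The Metric of TN-Constrained Kernel Machines

We first identify the two extremes.

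**Proposition 3.1 (Bounds for every rank).** For the CPD and the TT,
$$\Delta_{\rm GP}(\boldsymbol\theta)\le\Delta(\boldsymbol\theta)\le\|\boldsymbol\theta\|_1/\pi .$$

*Proof.* See Appendix B.1. ∎

To place the CPD between these extremes, let $g\sim\mathcal N(0,1)$ and put
$$\Phi(\beta)=\log\mathbb E|g|^\beta=\log\frac{2^{\beta/2}\,\Gamma(\frac{1+\beta}2)}{\sqrt\pi},\qquad I(\beta)=\beta\Phi'(\beta)-\Phi(\beta).$$
The function $I$ increases from $0$ to $\infty$ on $[0,\infty)$.

**Theorem 3.2 (Metric of the CPD-constrained kernel machine).** For $R\ge1$, define $\alpha\ge0$, $p$ and $L$ by
$$I(\alpha)=\frac{\log R}D,\qquad p=\min\{1+\alpha,2\},\qquad L=\min\Big\{\log D,\ 1+\frac1\alpha+\frac1{|\alpha-1|}\Big\}.$$
Then for all $\boldsymbol\theta$,
$$c\min\{1,\|\boldsymbol\theta\|_p\}\le\Delta_{\rm CPD}(\boldsymbol\theta)\le CL\|\boldsymbol\theta\|_p,\tag{2}$$
$$0\le\kappa_{\rm CPD}(\boldsymbol\theta)\le2e^{-c\|\boldsymbol\theta\|_p}+e^{-cD/\log^2D}.\tag{3}$$
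If $\log R\le D/\log^2D$, then $\Delta_{\rm CPD}(\boldsymbol\theta)\asymp\min\{1,\|\boldsymbol\theta\|_1\}$.

*Proof.* See Appendix B.2. ∎

The exponent has a simple origin. Among $R$ products of $D$ normal factors, the largest has factors that behave like samples from the density proportional to $|g|^\alpha e^{-g^2/2}$. Such a factor lies within $\theta_d$ of zero, and so can change sign, with probability of order $\theta_d^{1+\alpha}$. For $\alpha>1$ these rare changes matter less than the accumulation of many small ones, which is Euclidean.

For the TT, give coordinate $d$ the position $t_d=\sum_{j<d}1/R_j$, and define
$$B_m=\Big\{d:\frac m2\le t_d<\frac{m+1}2\Big\},\qquad\|\boldsymbol\theta\|_{\rm TT}=\sum_{m\ge0}\Big(\sum_{d\in B_m}\theta_d^2\Big)^{1/2}.$$
With equal ranks $R\ge2$, each full block consists of about $R/2$ consecutive coordinates.

**Theorem 3.3 (Metric of the TT-constrained kernel machine).** For all ranks and all $\boldsymbol\theta$,
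$$\Delta_{\rm TT}(\boldsymbol\theta)\le3\|\boldsymbol\theta\|_{\rm TT},\qquad0\le\kappa_{\rm TT}(\boldsymbol\theta)\le e^{-c\|\boldsymbol\theta\|_{\rm TT}}.$$
In particular, $\Delta_{\rm TT}(\boldsymbol\theta)\asymp\min\{1,\|\boldsymbol\theta\|_{\rm TT}\}$.

*Proof.* See Appendix B.3. ∎

The ordering of the coordinates is invisible in the covariance, but it matters here. Moving $k$ coordinates by a small angle $\theta$ gives a distance of order $\sqrt k\,\theta$ if they share a block, and of order $k\theta$ if they lie in different blocks.

### 3.1 Ranks Needed to Recover the GP Metric

Call $\sup_{\boldsymbol\theta\ne0}\Delta(\boldsymbol\theta)/\Delta_{\rm GP}(\boldsymbol\theta)$ the *distortion* of a prior. The largest value of $\|\boldsymbol\theta\|_p/\|\boldsymbol\theta\|_2$ is $D^{1/p-1/2}$. Moreover $e^{I(1)}=\sqrt{\pi e^{-\gamma_{\rm E}}}=1.3281\ldots$, where $\gamma_{\rm E}$ is Euler's constant. Theorem 3.2 therefore gives the following.

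**Corollary 3.4 (Distortion of the CPD).** The distortion lies between $cD^{1/p-1/2}$ and $CLD^{1/p-1/2}$. For $R=\lceil b^D\rceil$ with $b\ge1$ fixed, it grows like a power of $D$ if $b<\sqrt{\pi e^{-\gamma_{\rm E}}}$, and stays bounded if $b>\sqrt{\pi e^{-\gamma_{\rm E}}}$.

The largest value of $\|\boldsymbol\theta\|_{\rm TT}/\|\boldsymbol\theta\|_2$ is the square root of the number of nonempty blocks, and that number is of order $1+t_D$.

**Corollary 3.5 (Distortion of the TT).** The distortion is of order $(1+\sum_{d<D}1/R_d)^{1/2}$. With equal ranks $R$, it stays bounded exactly when $R/D$ is bounded away from zero.

With $M$ basis functions per dimension, the TT thus recovers the GP metric with $\mathcal O(MD^3)$ parameters, while the CPD needs exponentially many. This gives a precise sense to the observation in [19] that the TT is the more GP-like format in high dimensions.

The CPD becomes Euclidean well before it reaches its GP. For unit prior variance and $0<\alpha<2$, the summands are independent and symmetric, so
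$$\mathbb E|f_{\rm CPD}(\boldsymbol x)|^\alpha\le R^{1-\alpha/2}e^{D\Phi(\alpha)}=\exp\Big(\tfrac{\alpha D}2\big[\Phi(\alpha)+(2-\alpha)\Phi'(\alpha)\big]\Big).$$
The bracket is negative because $\Phi$ is strictly convex and $\Phi(2)=0$. Hence the output tends to zero in probability whenever $R=\lceil b^D\rceil$ with $1<b<e^{I(2)}=2.074\ldots$

### 3.2 Consequences for Lengthscale Selection

Suppose that $\theta_d\asymp1/\ell$ for all $d$, as for a Gaussian kernel with $\ell\ge1$ and inputs that differ by order one in each coordinate. As $D\to\infty$, the two labels agree with probability tending to one if $\ell\gg\ell_*$, and become independent if $\ell\ll\ell_*$. The critical lengthscale is as follows.

| Prior | $\ell_*$ |
|---|---|
| GP | $\sqrt D$ |
| TT of rank $R$ | $\sqrt D+D/\sqrt R$ |
| CPD with $\log R\le D/\log^2D$ | $D$ |
| CPD with $R=\lceil e^{DI(\alpha)}\rceil$, fixed $0<\alpha<1$ | $D^{1/(1+\alpha)}$ |
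| CPD with $R=\lceil e^{DI(\alpha)}\rceil$, fixed $\alpha>1$ | $\sqrt D$ |

High-dimensional GPs are commonly given lengthscales of order $\sqrt D$ [10]. With that choice, one label carries asymptotically no information about the other under a CPD prior of polynomial rank or a TT prior of rank $o(D)$. For that CPD prior the same holds at $\ell=D^{3/4}$, where the correlation of the outputs tends to one.

## 4 Examples

### 4.1 A Laplace Limit at Fixed Rank

When all angles are equal, the TT admits an exact limit.

**Theorem 4.1 (Fixed-rank limit of the TT-constrained kernel machine).** Let all interior ranks equal a fixed $R\ge2$, and let $\theta_d=s/D$ for a fixed $s>0$. Then
$$\lim_{D\to\infty}\kappa_{\rm TT}=e^{-2c_Rs/\pi},\qquad c_R=\frac{\int_0^{\pi/2}\tan(\omega/2)\cos^{R-2}\omega\,\mathrm d\omega}{\int_0^{\pi/2}\cos^{R-2}\omega\,\mathrm d\omega}.$$

*Proof.* See Appendix B.4. ∎

For instance, $c_2=\frac2\pi\log2$ and $c_3=1-\log2$, and $c_R\sim(2\pi R)^{-1/2}$ for large $R$. Along the diagonal of the input space, the labels of a TT prior built from the Gaussian kernel are therefore correlated according to a Laplace kernel.

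### 4.2 Real Zeros

Take $\boldsymbol\varphi^{(d)}(t)=(1,t)$ and $\boldsymbol\Lambda^{(d)}=\mathrm{Id}$. Then $f(t,\dots,t)$ is a random polynomial of degree $D$ with covariance $(1+st)^D$. For the GP this is the Kostlan polynomial, which has $\sqrt D$ real zeros on average [6].

Substitute $t=\tan\omega$ and refine a dyadic grid in $\omega$. By monotone convergence, the expected number of sign changes is $\lim_j(2^j-2)\Delta(\pi2^{-j},\dots,\pi2^{-j})$. It is thus of order $\sqrt D+D/\sqrt R$ for the TT, and between $cD^{1/p}$ and $CLD^{1/p}$ for the CPD. In particular, a sum of as many as $e^{D/\log^2D}$ independent products of $D$ normal linear factors still has, on average, a constant fraction of its zeros on the real line.

## 5 Related Work

The GP limit of our models is due to Wesel and Batselier [19]; see also Guo and Draper [8] for matrix product states. De and Kunisky [5] study central limit theorems in total variation for tensors of fixed order. Wang, Liu and Yu [18] study Gaussian behavior and its breakdown in TN learning models through moments. We have not found the sign metric of a finite-rank TN prior in this literature.

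The closest results with growing $D$ concern a single output. Sums of exponentially many random exponentials or products have stable and Gaussian regimes, as shown by Ben Arous, Bogachev and Molchanov [1] and by Kabluchko [11]. Our parameter $\alpha$ and the use of exponential tilting come from that theory. Theorem 3.2 concerns the dependence between outputs, whose transition occurs at $\alpha=1$ rather than at the Gaussian threshold $\alpha=2$.

For products of random matrices, Hanin and Nica [9] identify $\sum_d1/R_d$ as the parameter that governs log-normal fluctuations. Li, Nica and Roy [14] describe the joint law at several inputs for neural networks with depth proportional to width. Theorem 3.3 treats inputs that enter at every core, and is uniform in the ratio of depth to rank.

With equal angles, $\Delta$ is the Gaussian noise sensitivity of a polynomial threshold function of degree $D$. Kane [12] proved the sharp worst-case bound $D\theta/\pi$ using the rotation path that we also use. The upper bound in Proposition 3.1 is an easy multilinear version of his, and our theorems determine how far each format falls below it. Briquel and Bürgisser [3] give polynomial upper bounds on the expected number of real zeros of sums of products of sparse Gaussian polynomials. Section 4.2 gives the order of growth when the factors are linear.

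Our proofs borrow several tools. Treating squared Fourier or Hermite coefficients as a probability law is standard in noise sensitivity [2, 16], and Liang and Tran-Bach [15] use it for compositional kernels. We also use Efron's monotonicity theorem [7], a weak-type summation argument as in [17], an operator comparison for Markov chains as in [13], and a stationary law of the type found by Chamayou and Letac [4].

## 6 Conclusion

We determined the sign metric of CPD and TT-constrained kernel machines with normal cores. Although these priors share one covariance, the CPD uses an $\ell_p$ norm and the TT uses a block norm, and in both cases the rank decides which. Rank and lengthscale should therefore be chosen together.

Our results concern pairs of inputs and normal cores. We leave open the joint law of many labels, other core distributions, and the exact logarithmic corrections near the two transition points of the CPD.

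## A Notation

The positive absolute constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. "Large $D$" means larger than an absolute constant. We write $|\cdot|$ for Euclidean length, $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between vectors, and $\chi_k$ for the length of a standard normal vector in $\mathbb R^k$. Different $\chi$ variables in one expression are independent. The vector $\boldsymbol\theta_B$ agrees with $\boldsymbol\theta$ on $B$ and is zero elsewhere.

## B Proofs

### B.1 Bounds for Every Rank

Contract each core with its basis functions. Up to positive deterministic factors, $(f(\boldsymbol x),f(\boldsymbol x'))$ then has the law of $(F(G),F(G'))$, where
$$G_d'=\cos\theta_d\,G_d+\sin\theta_d\,\tilde G_d$$
and all entries of all $G_d,\tilde G_d$ are independent standard normal. For the CPD, $G_d=(g_{rd})_{r\le R}$ and $F=\sum_r\prod_dg_{rd}$. For the TT, $G_d$ is an $R_{d-1}\times R_d$ matrix and $F=G_1\cdots G_D$.

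Let $\mu$ be the probability law on the odd positive integers with generating function $\frac2\pi\arcsin z$.

**Lemma B.1.** There are random integers $K_1,\dots,K_D$, each with law $\mu$ and with a joint law that does not depend on $\boldsymbol\theta$, such that
$$\kappa(\boldsymbol\theta)=\mathbb E\prod_d(\cos\theta_d)^{K_d}.\tag{4}$$
Consequently $0\le\kappa\le\prod_d\cos\theta_d$, and $\Delta$ is nondecreasing in each angle. Moreover $\Delta(\boldsymbol\theta+\boldsymbol\theta')\le\Delta(\boldsymbol\theta)+\Delta(\boldsymbol\theta')$.

*Proof.* Expand $\operatorname{sign}F$ in Hermite polynomials. Let $\mathbb P(K=k)$ be the squared norm of its component of degree $k_d$ in $G_d$ for every $d$. These numbers sum to one, and Mehler's formula gives (4).

Given all the other cores, $F$ is almost surely a nonzero linear form in $G_d$. If only $\theta_d$ is nonzero, Sheppard's formula therefore gives $\Delta=\theta_d/\pi$. This identifies the law of $K_d$ as $\mu$.

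The processes $t\mapsto\cos t\,G_d+\sin t\,\tilde G_d$ are independent and stationary. Evaluating them at $0$, $\theta_d$ and $\theta_d+\theta_d'$ and taking a union bound proves subadditivity. ∎

*Proof of Proposition 3.1.* Subadditivity gives the upper bound. For the lower bound, write $(\cos\theta_d)^k=\int_0^1\mathbf 1\{k\in J_d(t)\}\,\mathrm dt$, where $J_d(t)=\{k:(\cos\theta_d)^k>t\}$. These sets are initial segments of the positive integers, so
$$\mathbb P\big(K_d\in J_d(s_d)\text{ for all }d\big)\le\min_d\mu(J_d(s_d))=\mu\Big(\bigcap_dJ_d(s_d)\Big).$$
Integrating over $s_1,\dots,s_D$ gives $\kappa\le\sum_k\mu(k)(\prod_d\cos\theta_d)^k=\kappa_{\rm GP}$. ∎

### B.2 Metric of the CPD-Constrained Kernel Machine

For bounded $D$, all $\ell_p$ norms are comparable, and Theorem 3.2 follows from Proposition 3.1 and (1). We therefore assume that $D$ is large, and put $\varepsilon=1/\log D$. By Hölder's inequality,
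$$\|\boldsymbol\theta\|_{q+\varepsilon}\le\|\boldsymbol\theta\|_q\le e\|\boldsymbol\theta\|_{q+\varepsilon}\qquad(q\ge1).\tag{5}$$

Let $S=\sum_{d\le n}\log|g_d|$ for independent standard normal $g_d$, and let $\bar F(x)=\mathbb P(S>x)$. The density of $\log|g|$ is proportional to $\exp(x-e^{2x}/2)$ and is log-concave. Hence the density of $S$ and the function $\bar F$ are log-concave.

Let $\mathbb P_b$ be the law with density $e^{bS-n\Phi(b)}$ relative to $\mathbb P$. Under $\mathbb P_b$, the $|g_d|$ are independent with density proportional to $t^be^{-t^2/2}$, and $S$ has mean $n\Phi'(b)$ and variance $n\Phi''(b)$. On $[0,3]$ we have $1/8\le\Phi''\le2$, and $I'(b)=b\Phi''(b)$.

For $0\le b\le2$, put $x_b=n\Phi'(b)-2\sqrt n$. Chebyshev's inequality gives
$$\mathbb P_b(x_b\le S\le x_b+4\sqrt n)\ge1/2.\tag{6}$$
Changing measure in (6) bounds $\bar F(x_b)$ from below, and Markov's inequality for $e^{bS}$ bounds it from above. Together they give
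$$|\log\bar F(x_b)+nI(b)|\le C\sqrt n.\tag{7}$$

#### Decorrelation and the lower bound

Take $n=D$ and $S_r=\sum_d\log|g_{rd}|$. For $t>0$, let
$$q_d(t)=\mathbb E\operatorname{sign}(t\cos\theta_d+g\sin\theta_d),\qquad u(s)=\mathbb E\Big[\prod_dq_d(|g_d|)\,\Big|\,S=s\Big].$$
Each $q_d$ is nondecreasing with values in $[0,1]$.

Efron's theorem [7] states that for independent variables with log-concave densities, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. Thus $u$ is nondecreasing. The next lemma says that the whole sum loses its sign at least as readily as its largest term.

**Lemma B.2.** $\kappa_{\rm CPD}\le\mathbb E\,u(\max_rS_r)$.

*Proof.* Let $\sigma_r,\sigma_r'$ be the signs of the $r$-th terms of $F(G)$ and $F(G')$. Condition on all $|g_{rd}|$ and $|g'_{rd}|$. The pairs $(\sigma_r,\sigma_r')$ are then independent over $r$, have uniform marginals, and have correlation
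$$b_r=\prod_d\tanh\frac{\cos\theta_d\,|g_{rd}g_{rd}'|}{\sin^2\theta_d}\ge0,$$
where a factor with $\theta_d=0$ equals one.

Take the Fourier expansion
$$\operatorname{sign}\sum_r\sigma_re^{S_r}=\sum_{U\subseteq\{1,\dots,R\}}a_U\prod_{r\in U}\sigma_r.$$
The coefficients depend only on $(S_r)_r$, and they satisfy $a_\emptyset=0$ and $\sum_Ua_U^2\le1$. Define $a_U'$ from $G'$ in the same way. Since $a_Ua_U'\le(a_U^2+a_U'^2)/2$ and $G,G'$ are exchangeable,
$$\kappa=\mathbb E\sum_Ua_Ua_U'\prod_{r\in U}b_r\le\mathbb E\sum_Ua_U^2\prod_{r\in U}b_r=\mathbb E\sum_Ua_U^2\prod_{r\in U}u(S_r).$$
The last step uses independence over $r$ and $\mathbb E[b_r\mid S_r]=\mathbb E[\sigma_r\sigma_r'\mid S_r]=u(S_r)$. For $U\neq\emptyset$, the final product is at most $u(\max_rS_r)$. ∎

If $\alpha\ge1$, then (3) and the lower bound in (2) follow from Proposition 3.1 and (1). Let $\alpha<1$ and $\beta=\alpha+\varepsilon$.

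For $0<t\le\theta_d$ we have $t\cos\theta_d\le\sin\theta_d$, and so $1-q_d(t)\ge2\mathbb P(g>1)$. Also $\mathbb P_\beta(|g_d|\le\theta_d)\ge c\theta_d^{1+\beta}$. Tilting does not change the conditional law given $S$. By (6) and the monotonicity of $u$,
$$\tfrac12u(x_\beta)\le\mathbb E_\beta u(S)=\prod_d\mathbb E_\beta q_d(|g_d|)\le\exp\big(-c\|\boldsymbol\theta\|_{1+\beta}^{1+\beta}\big).$$
Since $I(\beta)-I(\alpha)\ge c\varepsilon^2$, estimate (7) gives
$$\mathbb P(\max_rS_r>x_\beta)\le R\bar F(x_\beta)\le e^{-cD\varepsilon^2}.$$
By Lemma B.2, $\kappa\le u(x_\beta)+\mathbb P(\max_rS_r>x_\beta)$. With (5), this proves (3) when $\|\boldsymbol\theta\|_p\ge e$. When $\|\boldsymbol\theta\|_p<e$, (3) is trivial for small enough $c$.

By (3), there is an absolute $C_0$ such that $\Delta\ge1/4$ whenever $\|\boldsymbol\theta\|_p\ge C_0$. For $0<\|\boldsymbol\theta\|_p<C_0$, let $j=\lceil C_0/\|\boldsymbol\theta\|_p\rceil$. If $j\boldsymbol\theta\in[0,\pi/2]^D$, subadditivity gives $\Delta(\boldsymbol\theta)\ge1/(4j)$. Otherwise some $\theta_d$ exceeds $\pi/(2j)$, and monotonicity gives $\Delta(\boldsymbol\theta)\ge\theta_d/\pi\ge1/(2j)$. This proves the lower bound in (2).

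If $\log R\le D\varepsilon^2$, then $\alpha\le C\varepsilon$, so $\|\boldsymbol\theta\|_1\le C\|\boldsymbol\theta\|_p$ by (5). The last assertion of the theorem now follows from Proposition 3.1.

#### The upper bound

From now on take $n=D-2$. Let $S_{(1)}\ge S_{(2)}\ge\cdots$ be the order statistics of $R$ independent copies $S_r$ of $S$.

**Lemma B.3.** If $0<\beta\le\min\{\alpha-\varepsilon,3/2\}$, then $R\ge14$, and the gap $T=S_{(1)}-S_{(3)}$ satisfies $\mathbb P(T>s)\le3e^{-\beta s}$ for all $s$.

*Proof.* We may assume $s\ge0$. Put $b=\beta+\varepsilon/2$ and $m=R\bar F(x_b)$. Since $I(\alpha)-I(b)\ge c\varepsilon^2$, estimate (7) gives
$$m\ge e^{cD\varepsilon^2},\qquad m\le R\le me^{CD}.$$
In particular $R\ge14$.

The function $H(x)=\log\bar F(x)+\beta x$ is concave, and by (7),
$$H(x_b)-H(x_\beta)\le-n\int_\beta^b(t-\beta)\Phi''(t)\,\mathrm dt+C\sqrt n<0.$$
Hence $H$ is nonincreasing on $[x_b,\infty)$, which means that $\bar F(x+s)\le e^{-\beta s}\bar F(x)$ for $x\ge x_b$. Given $S_{(3)}=x$, the two larger values are distributed as independent copies of $S$ conditioned to exceed $x$. Therefore
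$$\mathbb P(T>s,\ S_{(3)}\ge x_b)\le2e^{-\beta s}.$$

It remains to treat the event $\mathcal B=\{S_{(3)}<x_b\}$. The number $N$ of values above $x_b$ is binomial with mean $m$, so $\mathbb P(\mathcal B)\le4\,\mathbb E2^{-N}\le4e^{-m/2}$.

We have $\mathbb Ee^{6S_{(1)}}\le Re^{CD}$. At least twelve of $S_1,\dots,S_{14}$ are at most $S_{(3)}$, and so
$$\mathbb Ee^{-6S_{(3)}}\le\binom{14}{12}\big(\mathbb Ee^{-S/2}\big)^{12}\le e^{CD}.$$
By Cauchy–Schwarz, $\mathbb Ee^{3T}\le me^{CD}$. A second application gives
$$\mathbb E[e^{3T/2}\mathbf 1_{\mathcal B}]\le(4me^{CD-m/2})^{1/2}\le1.$$
Thus $\mathbb P(T>s,\mathcal B)\le e^{-3s/2}\le e^{-\beta s}$. ∎

**Lemma B.4.** Let $w_r=e^{2S_{(r)}}/\sum_je^{2S_j}$ and $Y=(\sum_rw_rg_r^2)^{-1/2}$, with fresh independent standard normal $g_r$. Under the hypothesis of Lemma B.3, $\mathbb P(Y>y)\le Cy^{-1-\beta}$ for all $y>0$.

*Proof.* Let $e_3=\sum_{i<j<k}w_iw_jw_k$. Three independent draws from $w$ are distinct with probability $6e_3\ge(1-w_1-w_2)^2$. Moreover
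$$1-w_1-w_2\ge\max\{w_1e^{-2T},1-2w_1\}\ge e^{-2T}/3.$$
Markov's inequality for $\exp(-y^2\sum_r w_rg_r^2)$ now gives
$$\mathbb P(Y>y\mid w)\le e\prod_r(1+2y^2w_r)^{-1/2}\le e\,(2y^2+8y^6e_3)^{-1/2}\le\frac Cy\min\Big\{1,\frac{e^{2T}}{y^2}\Big\}.$$
By Lemma B.3, the expectation of the minimum is $\int_0^1\mathbb P(e^T>y\sqrt v)\,\mathrm dv\le12y^{-\beta}$. ∎

If $\alpha<2\varepsilon$, the upper bound in (2) follows from Proposition 3.1 and (5). Assume $\alpha\ge2\varepsilon$. By subadditivity, we may set $\theta_D=0$ at an additive cost of $\theta_D/\pi$.

Define a stationary path in $\mathbb R^R$ by
$$\xi_r(t)=\prod_{d<D}\big(\cos(t\theta_d)g_{rd}+\sin(t\theta_d)\tilde g_{rd}\big).$$
Almost surely it avoids the origin on $[0,1]$, because $\xi_1$ has finitely many zeros there and $\xi_2$ is independent of $\xi_1$. Sheppard's formula for the last core, stationarity, and Jensen's inequality in $\tilde g$ give
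$$\pi\Delta=\mathbb E\angle(\xi(0),\xi(1))\le\mathbb E\frac{|\dot\xi(0)|}{|\xi(0)|}\le\mathbb E\Big(\sum_{d<D}\theta_d^2Y_d^2\Big)^{1/2},\qquad Y_d^2=\frac{\sum_r\xi_r(0)^2/g_{rd}^2}{\sum_r\xi_r(0)^2}.\tag{8}$$
Each $Y_d$ has the law of $Y$.

*Case $\alpha>1+2\varepsilon$.* Take $\beta=\min\{\alpha-\varepsilon,3/2\}$. Lemma B.4 gives $\mathbb EY^2\le C/(\beta-1)\le CL$. By Jensen's inequality, (8) is at most $CL\|\boldsymbol\theta\|_2$.

*Case $2\varepsilon\le\alpha\le1+2\varepsilon$.* Take $\beta=\min\{\alpha,1\}-\varepsilon$ and $q=1+\beta=p-\varepsilon$. Lemma B.4 gives
$$\mathbb P\Big(\sum_d\theta_d^2Y_d^2>t^2\Big)\le\sum_d\mathbb E\min\Big\{1,\frac{\theta_d^2Y_d^2}{t^2}\Big\}\le\frac C{1-\beta}\,\frac{\|\boldsymbol\theta\|_q^q}{t^q}.$$
Integrate the minimum of this bound and one over $t>0$. It follows that (8) is at most $C\|\boldsymbol\theta\|_q/(\beta(1-\beta))$. We have $\beta\ge\max\{\varepsilon,\min\{\alpha,1\}/2\}$ and $1-\beta\ge\max\{\varepsilon,|1-\alpha|/2\}$. With (5), the bound is therefore at most $CL\|\boldsymbol\theta\|_p$. This completes the proof of Theorem 3.2. ∎

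### B.3 Metric of the TT-Constrained Kernel Machine

For $\vartheta\in[0,\pi]$, define a *sampling step of rank $R$* as follows. Draw independent standard normal $h,\tilde h\in\mathbb R^R$, put $h'=\cos\vartheta\,h+\sin\vartheta\,\tilde h$, and return $\hat\vartheta=\angle(h,h')$. Also define $\tau_\theta(\vartheta)=\arccos(\cos\theta\cos\vartheta)$.

Let $\vartheta_d$ be the angle between the row vectors $G_1\cdots G_d$ and $G_1'\cdots G_d'$, with $\vartheta_0=0$. Given the first $d-1$ cores, the coordinate pairs of these vectors are i.i.d. centered normal with correlation $\cos\theta_d\cos\vartheta_{d-1}$. So $\vartheta_d$ is obtained from $\tau_{\theta_d}(\vartheta_{d-1})$ by a sampling step of rank $R_d$. Since $R_D=1$,
$$\kappa=\mathbb E\cos\vartheta_D=1-\tfrac2\pi\,\mathbb E\,\tau_{\theta_D}(\vartheta_{D-1}).\tag{9}$$

We work in $L^2(\mu)$. Let $\Pi$ be the projection onto the constants, and let $\mathsf M_d$ be multiplication by $k\mapsto(\cos\theta_d)^k$.

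**Lemma B.5.** There are self-adjoint Markov operators $\mathsf Q_R$ on $L^2(\mu)$ such that
$$\kappa=\langle1,\mathsf M_D\mathsf Q_{R_{D-1}}\mathsf M_{D-1}\cdots\mathsf Q_{R_1}\mathsf M_11\rangle,\qquad\|\mathsf Q_R-\Pi\|\le e^{-1/(8R)}.\tag{10}$$
In particular, the degrees $K_d$ in Lemma B.1 form a Markov chain.

*Proof.* For odd $k$, apply Mehler's formula to the odd, unit-length function $h\mapsto(h/|h|)^{\otimes k}$. This gives
$$\mathbb E\cos^k\hat\vartheta=\sum_j\mathsf Q_R(k,j)\cos^j\vartheta,$$
where $\mathsf Q_R(k,\cdot)$ is a probability law on the odd positive integers. By Sheppard's formula, $\mathsf Q_1(k,\cdot)=\mu$, so $\mathsf Q_1=\Pi$. Iterating from $\kappa=\mathbb E\cos\vartheta_D$ yields the formula in (10).

For $D=2$, the polynomial $F$ is symmetric in its two cores. Comparing power series coefficients gives $\mu(k)\mathsf Q_R(k,j)=\mu(j)\mathsf Q_R(j,k)$, so $\mathsf Q_R$ is self-adjoint.

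Now let $R\ge2$, and let $V$ be the area of the parallelogram spanned by $h$ and $\tilde h$. Then $|h||h'|\sin\hat\vartheta=V\sin\vartheta$, and $(V,|h'|)$ has the same law as $(V,|h|)$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\sin\hat\vartheta}\le\gamma_R\sqrt{\sin\vartheta},\qquad\gamma_R=\mathbb E\frac{\sqrt V}{|h|}=\mathbb E\sqrt{\frac{\chi_{R-1}}{\chi_R}}=\frac{\Gamma(\frac R2-\frac14)^2}{\Gamma(\frac R2-\frac12)\Gamma(\frac R2)}.\tag{11}$$
Since $(\log\Gamma)''(x)\ge1/x$, we have $\gamma_R\le e^{-1/(8R)}$.

For $0<a,b<1$, put $u_a(k)=a^k$ and $v(\vartheta)=\frac2\pi\arcsin(b\cos\vartheta)$. Let $\omega_n$ result from $n$ sampling steps of rank $R$ started at $\arccos a$. Comparing (9) with the formula in (10) gives
$$\langle u_b,\mathsf Q_R^nu_a\rangle=\mathbb Ev(\omega_n),\qquad\langle1,u_a\rangle=\mathbb E(1-2\omega_n/\pi).$$
As $\langle u_b,1\rangle=v(0)$, it follows that
$$\langle u_b,(\mathsf Q_R-\Pi)^nu_a\rangle=\mathbb E\big[v(\omega_n)-v(0)(1-2\omega_n/\pi)\big].$$
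The function in brackets is Lipschitz and vanishes at $0$ and $\pi$. Its absolute value is thus at most a multiple of $\sqrt{\sin\omega_n}$, and by (11) the expectation is $\mathcal O(\gamma_R^n)$, with a constant depending on $b$.

Hence, for each $u$ in the span of the $u_a$, the spectral measure of $\mathsf Q_R-\Pi$ at $u$ is supported in $[-\gamma_R,\gamma_R]$. This span is dense, because a vector orthogonal to it gives a power series that vanishes on $(0,1)$. Therefore $\|\mathsf Q_R-\Pi\|\le\gamma_R$. ∎

#### Decorrelation

Keep either the even-numbered or the odd-numbered blocks, whichever carry at least half of $\sum_B\min\{1,\|\boldsymbol\theta_B\|_2\}$. Set the other angles to zero, which can only increase $\kappa$.

Put $\eta=e^{-1/16}$ and $\mathsf J=\Pi+\sqrt\eta\,(\mathrm{Id}-\Pi)$. Between two consecutive nonempty retained blocks, the reciprocal ranks sum to more than $1/2$. The product $\mathsf V$ of the intervening operators $\mathsf Q_{R_j}$ therefore satisfies $\|\mathsf V-\Pi\|\le\eta$. So $\mathsf V=\mathsf J\mathsf U\mathsf J$, where $\mathsf U=\Pi+(\mathsf V-\Pi)/\eta$ has norm at most one. Since $\mathsf J1=1$, formula (10) gives
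$$\kappa\le\prod_{B\text{ retained}}\|\mathsf J\mathsf A_B\mathsf J\|,\qquad\mathsf A_B=\mathsf M_b\mathsf Q_{R_{b-1}}\cdots\mathsf Q_{R_a}\mathsf M_a\quad\text{for }B=\{a,\dots,b\}.$$

Let $Z=\prod_{d\in B}(\cos\theta_d)^{K_d}$. Let $\mathsf Y_j$ be multiplication by $k\mapsto\sqrt{\mathbb E[Z\mid K_j=k]}$, a function bounded by one. By Cauchy–Schwarz,
$$|\langle u,\mathsf J\mathsf A_B\mathsf Jv\rangle|=\big|\mathbb E[(\mathsf Ju)(K_b)\,Z\,(\mathsf Jv)(K_a)]\big|\le\|\mathsf Y_b\mathsf Ju\|\,\|\mathsf Y_a\mathsf Jv\|.$$
Because $\mathsf J^2=\eta\,\mathrm{Id}+(1-\eta)\Pi$,
$$\|\mathsf Y_j\mathsf J\|^2=\|\mathsf Y_j\mathsf J^2\mathsf Y_j\|\le\eta+(1-\eta)\mathbb EZ=1-2(1-\eta)\Delta(\boldsymbol\theta_B).$$
Proposition 3.1 and (1) give $\Delta(\boldsymbol\theta_B)\ge c\min\{1,\|\boldsymbol\theta_B\|_2\}$. For the original angles we conclude that
$$\kappa\le\exp\Big(-c\sum_B\min\{1,\|\boldsymbol\theta_B\|_2\}\Big).$$
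Lemma B.1 also gives $\kappa\le\exp(-\frac12\sum_B\|\boldsymbol\theta_B\|_2^2)$. Take the geometric mean of the two bounds and use $s\le\min\{1,s\}+s^2$. This yields $\kappa\le e^{-c\|\boldsymbol\theta\|_{\rm TT}}$.

#### The upper bound

By subadditivity, it suffices to show $\Delta(\boldsymbol\theta_B)\le3\|\boldsymbol\theta_B\|_2$ for each block $B=\{a,\dots,b\}$. By (10), we may replace the train by the one that has only the cores in $B$ and boundary ranks one. Its interior ranks satisfy $\sum_j1/R_j<1/2$, so each is at least three.

Put $z(\vartheta)=1-\cos\vartheta$. Then $z(\tau_\theta(\vartheta))\le z(\vartheta)+\theta^2/2$. In a sampling step of rank $R\ge3$, we have $2|h||h'|z(\hat\vartheta)\le|h-h'|^2$. By the AM–GM inequality and the symmetry between $h$ and $h'$,
$$2\,\mathbb Ez(\hat\vartheta)\le\mathbb E\frac{|h-h'|^2}{|h|^2}=(1-\cos\vartheta)^2+\frac R{R-2}\sin^2\vartheta\le\frac{2R}{R-2}\,z(\vartheta).$$
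Since $\prod_jR_j/(R_j-2)\le\exp(\sum_j6/R_j)\le e^3$, iteration gives
$$\mathbb Ez(\tau_{\theta_b}(\vartheta_{b-1}))\le e^3\|\boldsymbol\theta_B\|_2^2/2.$$
Finally $z(\vartheta)\ge2\vartheta^2/\pi^2$, so (9) gives $\Delta(\boldsymbol\theta_B)\le\frac12e^{3/2}\|\boldsymbol\theta_B\|_2\le3\|\boldsymbol\theta_B\|_2$. This completes the proof of Theorem 3.3. ∎

### B.4 Fixed-Rank Limit of the TT-Constrained Kernel Machine

In this proof, implied constants may depend on $R$. Let $\kappa_n$ be the sign correlation of a train with $n$ cores and all angles equal to $\theta$. Put $\mathsf M=\mathsf M_1$, $v=\mathsf M^{1/2}1$ and $\mathsf A=\mathsf M^{1/2}\mathsf Q_R\mathsf M^{1/2}$. By (10), $\kappa_n=\langle v,\mathsf A^{n-1}v\rangle$.

The self-adjoint contraction $\mathsf A$ is a positive rank-one operator plus an operator of norm at most $\gamma_R$. So at most one point $\lambda$ of its spectrum lies outside $[-\gamma_R,\gamma_R]$, and that point is positive.

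The spectral measure $\nu$ of $\mathsf A$ at $v$ has total mass $\kappa_1=1-2\theta/\pi$. By Proposition 3.1,
$$\int(1-t)\,\mathrm d\nu(t)=\kappa_1-\kappa_2\le2\theta/\pi.$$
As $\theta\to0$, the interval $[-\gamma_R,\gamma_R]$ therefore has mass $\mathcal O(\theta)$. So $\lambda$ exists, has mass $w=1-\mathcal O(\theta)$, and satisfies $1-\lambda=\mathcal O(\theta)$. Hence
$$\kappa_n=w\lambda^{n-1}+\mathcal O(\gamma_R^n\theta).\tag{12}$$

We next compute $1-\lambda$ to first order. Run the angle chain with rank $R$ at every step. Applying (9) to $n+1$ cores, with last angle $\theta$ and with last angle $0$, gives
$$\kappa_n-\kappa_{n+1}=\tfrac2\pi\,\mathbb E\big[\tau_\theta(\vartheta_n)-\vartheta_n\big].$$
Hold the normal vectors in the sampling steps fixed and let $\theta\to0$. Then $\vartheta_n/\theta\to\sqrt{X_n}$ almost surely, where
$$X_0=0,\qquad X_j=\zeta_j^2(1+X_{j-1}),$$
and the $\zeta_j$ are independent copies of $\chi_{R-1}/\chi_R$. The spherical triangle inequality gives $|\tau_\theta(\vartheta)-\vartheta|\le\theta$. By bounded convergence,
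$$\lim_{\theta\to0}\frac{\kappa_n-\kappa_{n+1}}\theta=\frac2\pi\,\mathbb E\big[\sqrt{1+X_n}-\sqrt{X_n}\big].\tag{13}$$

The law of $X=\chi_{R-1}^2/\chi_1^2$ is stationary for this recursion. Indeed, $1/(1+X)$ is the squared first coordinate of a uniform unit vector in $\mathbb R^R$, so multiplying it by an independent $\chi_R^2$ gives a $\chi_1^2$ variable. Two solutions of the recursion differ by their initial difference times $\prod_{j\le n}\zeta_j^2$. This product tends to zero in probability, because $\mathbb E\sqrt{\zeta_j}=\gamma_R<1$. Thus $X_n\to X$ in distribution.

Write $X=\cot^2\omega$, where $\omega\in(0,\pi/2)$ has density proportional to $\cos^{R-2}\omega$. Then $\sqrt{1+X}-\sqrt X=\tan(\omega/2)$, so the right side of (13) tends to $2c_R/\pi$ as $n\to\infty$.

Compare (12) with (13), letting first $\theta\to0$ and then $n\to\infty$. This gives $(1-\lambda)/\theta\to2c_R/\pi$. Taking $n=D$ and $\theta=s/D$ in (12) proves Theorem 4.1. ∎
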